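\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\smin}{smin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}

\title{A Randomized Primal-Dual Algorithm with a Near-Optimal $(n/k)^{3/2}$ Oracle Rate for Separable Convex Optimization with Few Coupling Constraints}
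\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many single-block subproblems must be solved to minimize $\sum_{i=1}^nf_i(x_i)+g(\sum_iK_ix_i)$ when the $n$ blocks are coupled through only $d$ linear forms.
We assume that each $f_i$ is convex with a bounded domain on which $\norm{K_ix_i}\le G$, and that $g$ is convex, $R$-Lipschitz, and known.
Existing randomized primal-dual methods guarantee an error of order $GR\sqrt n\,(n/k)$ after $k$ block calls.
We give an algorithm that certifies a duality gap $\eps$ with
$\widetilde{\Oc}\big(n+n\min\{(\sqrt d\,GR/\eps)^{2/3},\sqrt d\}+d^C\big)$
expected calls, where $C$ is an absolute constant.
We also prove a lower bound for all randomized methods with proximal block calls, which holds for the primal and the dual residual separately.
The bounds match up to logarithmic factors when $n$ exceeds a fixed polynomial in $d$ and these factors, and $d$ exceeds a constant multiple of $\log n$.
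In that regime the optimal rate is $GR\sqrt d\,(n/k)^{3/2}$ for $k$ between $n$ and $n\sqrt d$, all up to logarithmic factors.
Only block calls are counted, not arithmetic operations.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper is about the separable convex program
\begin{equation}\label{eq:P}
F^\star:=\min_x\Big\{F(x):=\sum_{i=1}^nf_i(x_i)+g(Kx)\Big\},\qquad Kx:=\sum_{i=1}^nK_ix_i. \tag{P}
\end{equation}
Here $K_i\in\R^{d\times p_i}$, each $f_i$ is proper, closed, and convex with a bounded domain on which $\norm{K_ix_i}\le G$, and $g:\R^d\to\R$ is convex and $R$-Lipschitz.
Linear constraints are covered by an exact penalty (Subsection~\ref{subsec:special}).
The dual problem is
\begin{equation}\label{eq:D}
D^\star:=\max_{y\in\R^d}\Big\{D(y):=-\sum_{i=1}^n\phi_i(y)-g^*(y)\Big\},\qquad
\phi_i(y):=\max_{x_i}\{-f_i(x_i)-\ip{y,K_ix_i}\}. \tag{D}
\end{equation}
We ask how small $F(x)-D(y)$ can be made by solving $k$ subproblems, each involving a single $f_i$.

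\medskip\noindent\textbf{Motivation.}
Tran-Dinh and Liu \cite{TL} designed a randomized primal-dual method for problems in which $x$ is too large to update at once, while $d$ is small enough for work in $\R^d$ to be cheap.
They proved an $\Oc(n/k)$ rate.
For \eqref{eq:P}, with balanced parameters and the initial gap ignored, the worst-case bound is of order $GR\sqrt n\,(n/k)$.
Their argument that this rate is optimal refers to $n=1$, and the lower bound of \cite{WS} for general $n$ uses instances with $d$ much larger than $n$.
Neither says what is possible for $d\ll n$, the regime for which the method was built.
We show that when $n$ is polynomially larger than $d$, both the factor $\sqrt n$ and the exponent of $n/k$ can be improved, and that the correct exponent is $3/2$.

\medskip\noindent\textbf{Related work.}
Randomized primal-dual methods with a $1/k$ rate include \cite{ACW,ATFC,CERS,SWD,TL}.
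In our normalization, the dimension-free complexity of \eqref{eq:D} with proximal calls is $n+n^{3/2}GR/\eps$ for small $\eps$, up to logarithms \cite{WS}.
Dubois-Taine et al.\ \cite{DPOSB} combine a stochastic dual subgradient method with block Frank--Wolfe steps, using the price calls that we also use.
Cutting-plane methods \cite{NY} exploit a small $d$ and need $\widetilde\Oc(nd)$ block calls.
Dong et al.\ \cite{DJLPY} reduce this when each $\phi_i$ depends on few coordinates, but their bound is again $nd$ for dense $K_i$.

An expression of the form $d^{1/3}\eps^{-2/3}$ also occurs in Bubeck et al.\ \cite{BJLLS}, as an upper bound on the number of parallel rounds for one Lipschitz function.
Applied to \eqref{eq:D}, that bound involves the Lipschitz constant $nG$ of the whole sum, and each round evaluates the sum at many points.
Our bound involves the constant $G$ of one block.
Our lower bound adapts the chain constructions of \cite{Nem,WS} and the idea of a wall function from \cite{BJLLS}.

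\medskip\noindent\textbf{Contribution.}
Under the assumptions on \eqref{eq:P} stated above, we prove the following.
\begin{itemize}
\item[(a)] Algorithm~1 returns a pair with certified gap at most $\eps$ after
\[
\widetilde\Oc\Big(n+n\min\Big\{\big(\sqrt d\,GR/\eps\big)^{2/3},\sqrt d\Big\}+d^C\Big)
\]
expected block calls (Theorem~\ref{th:upper}).
\item[(b)] If $n\ge d$ and $1\le N\lesssim\sqrt{d/\log n}$, every randomized method making $nN/128$ proximal block calls has worst-case error $\Omega(GR\sqrt{d/\log n}\,N^{-3/2})$. This holds for \eqref{eq:P} alone and for \eqref{eq:D} alone (Theorem~\ref{th:lower}).
\item[(c)] The two bounds match up to logarithms when $n$ dominates the additive term in (a), $d\gtrsim\log n$, and $\eps\lesssim GR\sqrt{d/\log n}$ (Corollary~\ref{co:tight}). The optimal rate there is $GR\sqrt d\,(n/k)^{3/2}$ until $k$ reaches about $n\sqrt d$.
\end{itemize}
The branch with exponent $3/2$ is our subject. The cap $\sqrt d$ comes out of the same proof.

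\medskip\noindent\textbf{Comparison.}
Take $\eps=GR$, the scale of the contribution of one block, and $n$ as in (c).
Up to logarithms, the guarantees cited above are $\sqrt n$ passes over the blocks for primal-dual methods and $d$ passes for cutting planes. The true number is $d^{1/3}$.
On the other hand, our setting is narrower than that of \cite{TL}: we have no smooth nonseparable term, and we need bounded domains.
We also treat all computation outside the blocks as free and do not optimize $C$.
Algorithm~1 establishes an oracle bound and is not proposed as a practical method, so we report no experiments.

Several ingredients are known.
They are the Dantzig--Wolfe master problem \cite{DW}, constraint sampling as in Clarkson \cite{Cla}, the entropic barrier \cite{BE}, continuous exponential weights \cite{Cov}, the null steps of bundle methods \cite{HL}, and the averaging step of accelerated methods, as used in \cite{TL}.
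Adding a quadratic to a log-volume potential is an idea from convex body chasing \cite{BKLLS}.
The new ingredient is the Lyapunov function \eqref{eq:sigma}, which measures a secant slope of the barrier instead of its value.

\medskip\noindent\textbf{Content.}
Section~\ref{sec:background} gives the oracle model and the facts that we cite.
Section~\ref{sec:algorithm} presents the algorithm, both theorems, and two special cases.
Section~\ref{sec:proofs} contains the proofs.

\section{Assumptions and Related Background}\label{sec:background}

\subsection{Basic notation and tools}
Norms are Euclidean, $[n]:=\{1,\dots,n\}$, and $a_+:=\max\{a,0\}$.
We write $\osc_Yh:=\sup_Yh-\inf_Yh$, and $\KL(\nu\Vert m):=\int\log(d\nu/dm)\,d\nu$ for a probability measure $\nu$ and a finite measure $m$.
Constants in $\Oc(\cdot)$ and degrees in $\poly(\cdot)$ are absolute.

\begin{fact}[{\cite[Section~5]{LV07}, \cite[Lemma~2]{BE}}]\label{fa:lc}
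Let $X$ be a real log-concave random variable with mean $0$ and variance $s^2$, and let $t\ge0$. Then
\[
\Pr(X\ge ts)\ge 1/e-t,\qquad \Pr(|X|>ts)\le e^{1-t},\qquad \E X^3\le2s^3.
\]
In particular, $\Pr(h(X)\ge h(\E X))\ge1/e$ for every log-concave vector $X$ and every convex $h$.
\end{fact}

\begin{fact}[\cite{DFK,LV06,LV07}]\label{fa:sample}
Let a convex body $W\subset\R^d$ be given by a membership test and by an inner and an outer ball whose radii have ratio at most $e^s$, where $s\ge1$.
Let $h$ be a known convex function with $\osc_Wh\le e^s$, and let $\xi\in(0,1)$.
With $\poly(d,s,1/\xi)$ membership tests, one can draw a point of $W$ whose law is within total variation $\xi$ of the density proportional to $e^{-h}$ on $W$.
At the same cost, one can estimate $\log\int_We^{-h}$ within $\xi$, with failure probability at most $\xi$.
\end{fact}

\subsection{Basic assumptions and the oracle model}
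\begin{assumption}\label{as:A}
Each $f_i$ is proper, closed, and convex, $\dom f_i$ is bounded, and $\norm{K_ix_i}\le G$ on $\dom f_i$.
The function $g:\R^d\to\R$ is convex and $R$-Lipschitz.
The data $g,K_i,G,R$ are known.
\end{assumption}
Under Assumption~\ref{as:A}, $F^\star=D^\star$, each $\phi_i$ is $G$-Lipschitz, and $\dom g^*$ lies in the ball of radius $R$.
If $\dom g^*$ is a single point, then $n$ calls solve the problem, so we exclude this case.
Volumes and interiors in the dual space are taken in the affine hull of $\dom g^*$.

A \emph{block call} takes $i\in[n]$, $u\in\R^{p_i}$, and $t\ge0$. It returns a minimizer $a$ of
\[
f_i(\cdot)-\ip{u,\cdot}+\tfrac t2\norm{\cdot}^2
\]
together with $f_i(a)$. Ties are broken by a fixed rule.
For $t>0$ this is a proximal step.
The call with $t=0$ and $u=-K_i^\top y$ is the \emph{price call at $y$}; it gives $\phi_i(y)$ and a subgradient.
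Our algorithm uses only price calls, with any tie-breaking rule.
Our lower bound allows all block calls, with ties broken by least norm.

\section{A Randomized Look-Ahead Primal-Dual Algorithm}\label{sec:algorithm}

\subsection{The main idea and the full algorithm}
\noindent\textbf{Gap decomposition.}
The algorithm runs in stages.
It keeps a dual point $\bar y$, a primal point $x$, and numbers $c_i\ge f_i(x_i)$.
Put $\bar F:=\sum_ic_i+g(Kx)\ge F(x)$ and
\[
E_0(y):=g(Kx)+g^*(y)-\ip{y,Kx},\qquad E_i(y):=\phi_i(y)+c_i+\ip{y,K_ix_i}\quad(i\in[n]).
\]
These functions are convex and nonnegative, and $\Gamma:=\sum_{i=0}^nE_i=\bar F-D$.
The function $E_0$ is known and has minimum $0$.
A price call to block $i$ at $y$ gives a \emph{cut}: a $2G$-Lipschitz affine function $\ell\le E_i$ with $\ell(y)=E_i(y)$.
Let $\hat E_i$ be the maximum of $0$ and the cuts of block $i$ found so far in the stage, and let $\hat\Gamma:=E_0+\sum_{i\ge1}\hat E_i\le\Gamma$.

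\medskip\noindent\textbf{Main idea.}
A stage starts with the gap $\gamma:=\Gamma(\bar y)$.
It tries either to find $y$ with $\Gamma(y)\le\gamma/2$ or to raise $\min\hat\Gamma$, which improves $x$.
In the following outline we ignore logarithms.
\begin{itemize}
\item The dual iterate $y$ takes about $1/\beta$ averaging steps, each toward a target $z$ and each costing about one pass.
\item Before a step, all blocks are called at a few random points around $y$. Only $\poly(d)$ blocks are large at these points, and we can afford to call them very often.
\item Any other block may still produce a cut that is large at $z$. We call this a \emph{surprise}.
\item The target nearly minimizes the increase of an entropic barrier from $y$ to the look-ahead point $y+\beta(z-y)$, plus a quadratic. This minimum has range $\beta d$ and hardly decreases when $y$ moves.
\item A surprise is added to the barrier. It barely changes the barrier at $y$, but it raises the minimum. All surprises together therefore have size $GR\sqrt{\beta d}$. Each has weight $\beta$ in the iterate, which gives the error $GR\sqrt d\,\beta^{3/2}$.
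\end{itemize}

\noindent\textbf{Parameters.}
Let $L:=L_0+\lceil\log(nd(1+GR/\eps))\rceil$, where $L_0$ is a sufficiently large absolute integer. Set
\begin{equation}\label{eq:param}
\begin{gathered}
\frac1\beta:=\max\Big\{1,\min\Big\{\Big(\frac{\sqrt d\,GR}{\eps}\Big)^{2/3},\sqrt d\Big\}\Big\},\quad
\alpha:=\frac\beta{L^2},\quad A:=\Big\lceil\frac L\alpha\Big\rceil,\quad T:=2A,\\
J:=d^2L^4,\quad \mu:=\frac{\beta d}{R^2},\quad \delta:=\frac\gamma{L^4},\quad
\omega:=\frac{L\beta^2d}\gamma,\quad \tau:=\frac\alpha{2\omega J}.
\end{gathered}
\end{equation}
A stage draws a set $S\subset[n]$ and uses the convex sets
\[
Y:=\{E_0\le\gamma\},\qquad Z:=\{E_0\le\gamma/8\},\qquad W:=\Big\{y\in Y:\sum_{i\in S}E_i(y)\le2\gamma\Big\}.
\]
It accumulates two nonnegative convex penalties $V$ and $M$. The \emph{entropic barrier} is
\begin{equation}\label{eq:barrier}
\Psi(u):=\sup_\theta\{\ip{\theta,u}-\Lambda(\theta)\},\qquad
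\Lambda(\theta):=\log\int e^{\ip{\theta,w}}\,m(dw),\qquad
m(dw):=\frac{e^{-V(w)}\mathbf 1_W(w)\,dw}{\vol Y}.
\end{equation}
For $u$ in the interior of $W$, let $\pi_u$ be the probability measure proportional to $e^{\ip{\theta,w}}m(dw)$ that has mean $u$.
The barrier is accessed through the routine \textsc{Barrier} of Lemma~\ref{le:barrier}, which returns affine minorants of $\Psi$ and approximate samples from $\pi_u$.
Let $\hat\Psi$ be the maximum of $0$ and the stored minorants.
For the current iterate $y$ and for $z\in Z$, define
\[
u(z):=y+\beta(z-y),\quad Q(z):=\tfrac\mu2\norm z^2+M(z),\quad
\Phi:=\Psi\circ u+Q,\quad \hat\Phi:=\hat\Psi\circ u+Q.
\]
Finally, the \emph{soft minimum} of a function $h$ on $Z$ is $\smin h:=-\frac1J\log\big(\frac1{\vol Z}\int_Ze^{-Jh}\big)$.

\bigskip\hrule\smallskip
\noindent\textbf{Algorithm 1} (Randomized Look-Ahead Primal-Dual Algorithm)
\smallskip\hrule\smallskip
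\noindent\textbf{Initialization.} Call every block at $0$. Let $x_i$ be the answers, $c_i:=f_i(x_i)$, and $\bar y\in\partial g(Kx)$.

\noindent\textbf{While} $\gamma:=\Gamma(\bar y)>\eps$, \textbf{perform} a stage:
\begin{enumerate}
\item Put each $i\in[n]$ in $S$ independently with probability $q$. Set $V:=M:=\hat\Psi:=0$. Let $y$ be the approximate centroid of $W$ from Lemma~\ref{le:barrier}, and evaluate $\Gamma(y)$. Run Steps~2--6 (an \emph{iteration}) $T$ times, stopping early after $A$ acceptances.
\item \emph{Screening.} Draw $16L$ independent approximate samples from $\pi_y$ and call every block at each of them. Let $H$ be the set of $i\in[n]$ with $E_i>\tau$ at some sample.
\item Set $z:=\textsc{Target}$, $y^+:=(1-\alpha)y+\alpha z$, and $\bar v:=0$.
\item Draw $i$ uniformly from $\{0,1,\dots,n\}$. If $i=0$, go to Step~6. If $i\in H$, repeat Step~4.
\item Call block $i$ at $y^+$ to get a cut $\ell$. Put $v:=\omega\ell(z)_+$ and add $v$ to $\bar v$.
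If $v\le1/J$, add $\omega\ell_+$ to $M$. Otherwise (a \emph{surprise}) add to $V$ the function
\[
p(\cdot):=\frac\omega\beta\Big(\ell(\cdot)-\ell\big(y+\tfrac\beta2(z-y)\big)\Big)_+ .
\]
Go to Step~3 if $\bar v\ge1/J$, and to Step~4 otherwise.
\item Call every block at $y^+$. If $\Gamma(y^+)\le(1-\alpha)\Gamma(y)+\frac38\alpha\gamma$, \emph{accept} and set $y:=y^+$. Otherwise \emph{reject}.
\item Repeat $5dL$ times: if $\{\hat\Gamma\le\delta\}$ has positive volume, call all blocks of $S$ at its centroid.
\item Replace $\bar y$ by $y$ if $\Gamma(y)<\gamma$. Replace $(x,c)$ by the solution of the master problem in Lemma~\ref{le:master}.
\end{enumerate}
\noindent\textbf{Return} $(x,\bar y)$.

\medskip\noindent\textsc{Target} repeats the following \emph{round} until it returns:
\begin{enumerate}
\item[(i)] Let $z$ be the mean of the density proportional to $e^{-J\hat\Phi}$ on $Z$. Get a minorant $\psi$ from \textsc{Barrier} at $u(z)$.
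\item[(ii)] If $\psi(u(z))+Q(z)\ge\smin\hat\Phi+2/J$, store $\psi$ and end the round.
\item[(iii)] Call the blocks of $H$ at $z$ and let $\ell_H$ be the sum of their cuts. If $\ell_H(z)>\gamma/8$, add $\frac8{J\gamma}(\ell_H)_+$ to $M$ (a \emph{heavy update}). Otherwise return $z$.
\end{enumerate}
\hrule\bigskip

\noindent\textbf{Per-stage complexity.}
Four safeguards bound the cost of a stage.
The stage is abandoned if $|S|>100qn$.
It jumps to Step~7 if it is about to exceed $JTdL^4$ rounds of \textsc{Target}, if some $i\in[n]$ is drawn more than $3T$ times, or if $|H|>16Ln_0$, where
\[
n_0:=8(\gamma/\tau+dL^2)/q.
\]
Each use of Lemma~\ref{le:barrier} has failure parameter $\xi:=1/(100(JTdL^4+T+1))$ and is cut off at its stated cost.
A stage then evaluates $\sum_{i\in S}E_i$ at most $U=\poly(d,L)$ times, in membership tests and in Step~7, and $U$ does not depend on $q$.
We set $q:=1/U$, so these evaluations cost at most $100n$ calls.
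Since $\gamma/\tau=2\beta d^3L^7$, we have $n_0=\poly(d,L)$, and all uses of (iii) cost $\poly(d,L)$ calls.
Steps~2, 5, and 6 cost $\Oc(nLT)$ calls. Hence a stage makes at most
\begin{equation}\label{eq:cost}
\Oc(nL^4/\beta)+\poly(d,L)\quad\text{block calls.}
\end{equation}

\subsection{Convergence guarantee}
The first main result is proved in Subsection~\ref{subsec:upper}.

\begin{theorem}\label{th:upper}
Let Assumption~\ref{as:A} hold and let $\eps>0$.
Algorithm~1 stops almost surely and returns $(x,\bar y)$ with $F(x)-D(\bar y)\le\eps$.
Its expected number of block calls, all of them price calls, is
\[
\Oc\bigg(nL^9\Big(1+\min\Big\{\Big(\frac{\sqrt d\,GR}\eps\Big)^{2/3},\sqrt d\Big\}\Big)+(dL)^C\bigg),
\]
where $L=\Oc(1+\log(nd(1+GR/\eps)))$ and $C\ge1$ is an absolute constant.
\end{theorem}

\subsection{A matching lower bound}
The second main result is proved in Subsection~\ref{subsec:lower}. It needs no linear-span assumption.

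\begin{theorem}\label{th:lower}
Let $n\ge d$ and $\lambda:=\log(10nd)$, and let $N$ be an integer with $1\le N\le\sqrt{d/\lambda}/32$.
Consider a randomized method that makes at most $nN/128$ block calls and outputs $(x,y)$.
There is an instance satisfying Assumption~\ref{as:A}, with $K_i=-I$ and $g=R\norm\cdot$, on which
\[
F(x)-F^\star\ge\frac{GR\sqrt{d/\lambda}}{200\,N^{3/2}}
\]
with probability at least $2/3$.
There is also such an instance on which the same bound holds for $D^\star-D(y)$ with probability at least $2/3$.
\end{theorem}

\begin{corollary}\label{co:tight}
Suppose that $n\ge(dL)^C$, $d\ge1024\lambda$, and $\eps\le GR\sqrt{d/\lambda}/400$.
Put $\kappa:=\min\{(\sqrt d\,GR/\eps)^{2/3},\sqrt d\}$.
Under Assumption~\ref{as:A}, the least worst-case expected number of block calls needed to return a pair with gap at most $\eps$ is $\Omega(n\kappa/\sqrt\lambda)$ and $\Oc(n\kappa L^9)$.
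\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{th:upper}.
For the lower bound, let $N$ be the integer part of $\min\{\sqrt{d/\lambda}/32,(GR\sqrt{d/\lambda}/(400\eps))^{2/3}\}$.
Then $N\ge1$ and $N=\Omega(\kappa/\sqrt\lambda)$.
A method with at most $nN/256$ expected calls stops within $nN/128$ calls with probability at least $1/2$. This contradicts Theorem~\ref{th:lower}.
\end{proof}

\subsection{Two special cases}\label{subsec:special}
\subsubsection{Linearly constrained problems}
Consider $f^\star:=\min\{\sum_if_i(x_i):Kx=b\}$, with $f_i$ as in Assumption~\ref{as:A} and a multiplier $y^\star$ of norm at most $R/2$.
Take $g:=R\norm{\cdot-b}$.
Since $\sum_if_i(x_i)\ge f^\star-\norm{y^\star}\norm{Kx-b}$, we have $F^\star=f^\star$, and the output of Algorithm~1 satisfies
\[
\Big|\sum_if_i(x_i)-f^\star\Big|\le\eps,\qquad\norm{Kx-b}\le2\eps/R.
\]

\subsubsection{Nonsmooth finite sums}
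Consider minimizing $\frac1n\sum_i\phi_i(y)+r(y)$, where each $\phi_i$ is convex and $G$-Lipschitz on $\R^d$, and $r$ is known, proper, closed, and convex with domain in the ball of radius $R$.
After scaling by $n$, this is \eqref{eq:D} with $f_i=\phi_i^*$, $K_i=-I$, and $g=(nr)^*$.
A price call is one evaluation of $\phi_i$ and a subgradient.
Accuracy $\eps'$ therefore costs
\[
\widetilde\Oc\Big(n+\min\big\{(nd)^{1/3}(GR/\eps')^{2/3},\,n\sqrt d\big\}+d^C\Big)
\]
expected evaluations. This covers support vector machines and least absolute deviations over a ball.

\section{The Proofs of the Main Results}\label{sec:proofs}
In Subsections~\ref{subsec:prelim}--\ref{subsec:upper} we fix a stage. We use without further comment that $L\ge L_0$ is large.

\subsection{Preliminary results}\label{subsec:prelim}
\begin{lemma}\label{le:master}
For each $i$, take the convex hull of $(x_i,c_i)$ and of the pairs $(a,f_i(a))$ returned by block $i$ in the stage.
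Let $(x',c')$ minimize $\sum_ic_i'+g(Kx')$ over the product of these hulls.
Then $c_i'\ge f_i(x_i')$, and the minimum equals $\bar F-\min\hat\Gamma\le\bar F$.
\end{lemma}
\begin{proof}
The first claim is convexity of $f_i$.
By definition, $\hat\Gamma(y)=\bar F+g^*(y)+\max\{-\sum_ic_i'-\ip{y,Kx'}\}$, with the maximum over the product of the hulls.
Minimize over $y$ and exchange the minimum and the maximum.
\end{proof}

Thus the gap never increases.
Initially $E_0(\bar y)=0$ and $E_i(0)=0$ for $i\in[n]$, so $\gamma\le2nGR$ in every stage. We record that
\begin{equation}\label{eq:basic}
\Gamma\le8nGR\ \text{ on }Y,\qquad \vol Z\ge8^{-d}\vol Y,\qquad W\supset\bar y+e^{-L}(Y-\bar y).
\end{equation}
The first bound follows from $\Gamma\le2\gamma+4nGR$ on $Y$.
The second follows by shrinking $Y$ toward a zero of $E_0$.
The third follows from convexity and $8nGRe^{-L}\le\eps<\gamma$.

\begin{lemma}\label{le:wall}
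With probability at least $0.99$, every $w\in W$ has $E_i(w)>\tau$ for at most $n_0$ indices $i\in[n]$.
\end{lemma}
\begin{proof}
Take a $\tau/(8G)$-net of the ball of radius $R$ with $e^{\Oc(dL)}$ points.
For a net point $w'$, let $I(w'):=\{i\in[n]:E_i(w')>3\tau/4\}$.
If $|I(w')|\ge n_0$, Chernoff's bound gives $|I(w')\cap S|\ge qn_0/2>4\gamma/\tau$, except with probability $e^{-qn_0/8}\le e^{-dL^2}$.
With probability at least $0.99$ this holds for all such net points.
Let $w\in W$ and let $w'$ be a nearest net point. Then
\[
\{i:E_i(w)>\tau\}\subset I(w')\subset\{i:E_i(w)>\tau/2\}.
\]
The second inclusion and $w\in W$ give $|I(w')\cap S|\le4\gamma/\tau$. Hence $|I(w')|<n_0$.
\end{proof}

\begin{lemma}\label{le:smin}
Let $h$ and $k$ be finite convex functions, and let $z$ be the mean of the density proportional to $e^{-Jh}$ on $Z$.
\begin{itemize}
\item[(a)] $\min_Zh\le\smin h\le\min_Zh+\big(1+d\log(1+J\osc_Zh)\big)/J$.
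\item[(b)] If $k\ge0$ and $k(z)\ge1/J$, then $\smin(h+k)\ge\smin h+1/(4J)$.
\item[(c)] If $k(z)\ge\smin h+2/J$, then $\smin\max\{h,k\}\ge\smin h+1/(4J)$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), shrink $Z$ toward a minimizer by the factor $1/(1+J\osc_Zh)$. On this copy, $h\le\min_Zh+1/J$.
By Fact~\ref{fa:lc}, the set $\{k\ge k(z)\}$ carries at least a fraction $1/e$ of $\int_Ze^{-Jh}$.
In both (b) and (c), the integral is therefore multiplied by at most $1-e^{-1}+e^{-2}<e^{-1/4}$.
\end{proof}

\subsection{Properties of the entropic barrier}
We use standard facts on exponential families; compare \cite[Section~3]{BE}.
The function $\Psi$ is closed and convex, and it is finite and differentiable exactly on the interior of $W$.
Also $\min\Psi=-\Lambda(0)\ge0$, because $m$ has mass at most $1$.
For interior $u$ and any probability measure $\nu$ with mean $u'$,
\begin{equation}\label{eq:pyth}
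\KL(\nu\Vert m)=\KL(\nu\Vert\pi_u)+\Psi(u)+\ip{\nabla\Psi(u),u'-u}.
\end{equation}
In particular, $\Psi(u)$ is the minimum of $\KL(\nu\Vert m)$ over all $\nu$ with mean $u$.
Adding $p\ge0$ to $V$ adds $\E_\nu p$ to $\KL(\nu\Vert m)$.
Thus $\Psi$ only increases during a stage, and stored minorants stay valid.

\begin{lemma}[\textsc{Barrier}]\label{le:barrier}
Suppose that $\min\Psi\le dL^3$ and $V\le e^{\Oc(L)}$ on $Y$.
Given $u\in Y$, one can use $\poly(d,L,1/\xi)$ membership tests for $W$ to obtain the following with probability at least $1-\xi$:
\begin{itemize}
\item[(a)] an affine $\psi\le\Psi$ with $\psi(u)\ge\min\{\Psi(u),dL^3\}-1/200$ and $\osc_Y\psi\le e^{\Oc(dL^3)}$;
\item[(b)] if $\Psi(u)<dL^3$, a sampler for a law on $W$ within total variation $1/8$ of $\pi_u$, which uses $\poly(d,L)$ tests per sample;
\item[(c)] if $V=0$, a point $y$ with $\Psi(y)\le\min\Psi+1\le dL+1$.
\end{itemize}
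\end{lemma}
\begin{proof}
By \eqref{eq:basic}, Fact~\ref{fa:sample} applies to $W$ in coordinates in which the known set $Y$ is in John position.
By the third-moment bound in Fact~\ref{fa:lc}, $\Lambda$ is self-concordant.
Its gradient $b$ and Hessian $\Sigma$ at $\theta$ are the mean and covariance of the normalized measure $m_\theta\propto e^{\ip{\theta,\cdot}}m$.
We maximize $\varphi(\theta):=\ip{\theta,u}-\Lambda(\theta)$ by damped Newton steps from $\theta=0$, using the standard estimates in \cite[Section~4.1]{Nes}.

Let $c:=1/400$.
By Fact~\ref{fa:lc} and Chebyshev's inequality, polynomially many samples give estimates with $\norm{\tilde b-b}_{\Sigma^{-1}}\le c$ and $\Sigma/2\preceq\tilde\Sigma\preceq2\Sigma$, with any inverse-polynomial failure probability.
Put $a:=\norm{u-\tilde b}_{\tilde\Sigma^{-1}}$.
If $a\le10c$, we stop. The Newton decrement is then at most $16c$, so $\Psi(u)-\varphi(\theta)\le(16c)^2=0.0016$.
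Otherwise we add $c\tilde\Sigma^{-1}(u-\tilde b)/a$ to $\theta$.
This step has $\Sigma$-norm at most $\sqrt2c$ and increases $\varphi$ by at least $(10-\sqrt2-2)c^2\ge6c^2$.
After $\lceil dL^3/(6c^2)\rceil$ such steps we have $\varphi(\theta)\ge dL^3$, and we stop.

A step changes $\Sigma$ by at most a constant factor.
Hence $\ip{\theta,\cdot}$ always has standard deviation at most $e^{\Oc(dL^3)}$ under $m_0$.
The density of $m_0$ relative to the uniform law on $Y$ is at most $e^{\min\Psi}\le e^{dL^3}$.
Under that uniform law, $\ip{\theta,\cdot}$ has density at most $d/\osc_Y\ip{\theta,\cdot}$, because $Y$ contains the cones over any of its sections.
It follows that $\osc_Y\ip{\theta,\cdot}\le e^{\Oc(dL^3)}$, so Fact~\ref{fa:sample} applies throughout with $s=\Oc(dL^3)$.

For (a), estimate $\Lambda(\theta)$ from above within $0.002$ and subtract the estimate from $\ip{\theta,\cdot}$.
In (b), the first stopping rule must apply. Then $\KL(\pi_u\Vert m_\theta)=\Psi(u)-\varphi(\theta)\le0.0016$, and we use Pinsker's inequality and Fact~\ref{fa:sample}.
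For (c), take $y:=\tilde b$ at $\theta=0$. The Newton decrement for $u=y$ is at most $c$, and $\min\Psi\le dL$ by \eqref{eq:basic}.
\end{proof}

\subsection{Lyapunov function and key estimates}
Our Lyapunov function and its threshold are
\begin{equation}\label{eq:sigma}
\sigma:=\min_{z\in Z}\Phi(z)-\Psi(y),\qquad\bar\sigma:=3\beta dL.
\end{equation}
The algorithm never evaluates $\sigma$.
We call $z\in Z$ \emph{near-optimal} if $\Phi(z)\le\min_Z\Phi+1/50<\infty$.
The first key estimate says that moving $y$ hardly decreases $\sigma$.

\begin{lemma}\label{le:move}
Let $\Psi(y)<\infty$ and $\sigma\le\bar\sigma$, and let $z$ be near-optimal.
Let $\sigma^+$ be the value of \eqref{eq:sigma} with $y^+$ in place of $y$. Then
\[
\Psi(y^+)\le\Psi(y)+(\bar\sigma+1)/L^2,\qquad\sigma^+\ge\sigma-\alpha\bar\sigma-1/L^2.
\]
\end{lemma}
\begin{proof}
Since $y^+=y+L^{-2}(u(z)-y)$, convexity gives
\begin{equation}\label{eq:move1}
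\Psi(y^+)-\Psi(y)+L^{-2}Q(z)\le L^{-2}\big(\Phi(z)-\Psi(y)\big)\le L^{-2}(\sigma+1/50).
\end{equation}
As $Q\ge0$, the first claim follows.
Let $z'\in Z$ and $b:=(\beta-\alpha)/(1-\alpha)\in(0,\beta]$.
The point $z'':=((1-b)\alpha z+bz')/\beta$ is a convex combination of $z$ and $z'$, and $u(z'')=y^++b(z'-y^+)$. Hence
\begin{align*}
\Psi(u(z''))&\le\Psi(y^+)+\tfrac b\beta\big[\Psi(y^++\beta(z'-y^+))-\Psi(y^+)\big],\\
Q(z'')&\le L^{-2}Q(z)+\tfrac b\beta Q(z').
\end{align*}
Add these, use $\sigma\le\Phi(z'')-\Psi(y)$ and \eqref{eq:move1}, and minimize over $z'$. This gives
$\sigma\le L^{-2}(\sigma+1/50)+(b/\beta)\sigma^+$.
Since $b/\beta=(1-L^{-2})/(1-\alpha)$, we obtain
\[
\sigma^+\ge(1-\alpha)\Big(\sigma-\frac1{50(L^2-1)}\Big),
\]
which implies the second claim.
\end{proof}

The second key estimate says that a surprise raises $\min\Phi$ but is almost invisible from $y$.

\begin{lemma}\label{le:surprise}
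Let $\pi$ be the measure $\pi_y$ at the screening of the current iteration.
Suppose that block $i$ produces a surprise with value $v$ and penalty $p$, that $\pi(E_i>\tau)\le1/4$, and that $z$ is near-optimal.
Let $\Delta$ be the resulting increase of $\min_Z\Phi$. Then:
\begin{itemize}
\item[(a)] $\beta p\le\omega\hat E_i$ and $\E_\pi p\le e^{-L^2/50}$;
\item[(b)] $\Delta\ge\min\{v,4\}/24$;
\item[(c)] if $v\ge4$, then $v\le(4+40\omega G/\sqrt\mu)\Delta$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $s$ be the standard deviation of the cut $\ell$ under $\pi$, and let $\rho:=\ell(z)-\ell(y)$.
Since $\ell\le E_i$ and $1/e-1/10>1/4$, Fact~\ref{fa:lc} gives $\ell(y)+s/10\le\tau$.
A surprise has $\ell(z)>2\tau/\alpha$, so $\rho\ge\ell(z)/2>\tau/\alpha$.
Moreover, $\ell(y)+\alpha\rho=\ell(y^+)=E_i(y^+)\ge0$. Therefore
\begin{equation}\label{eq:deep}
s\le10(\tau+\alpha\rho)\le20\alpha\rho,\qquad p(u(z))=\omega\rho/2\ge v/4.
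\end{equation}

(a) The offset in $p$ is $\ell(y)+\beta\rho/2\ge\ell(y^+)\ge0$, so $\beta p\le\omega\ell_+\le\omega\hat E_i$.
By \eqref{eq:deep}, the offset exceeds the mean $\ell(y)$ by at least $L^2s/40$.
Integrating the tail bound in Fact~\ref{fa:lc} gives $\E_\pi p\le(\omega/\beta)se^{1-L^2/40}$.
Now use $s\le2GR$ and $\omega/\beta\le Ld/\eps$.

(b) Let $z^*$ minimize $\Phi$ before the update, and let $\nu^*:=\pi_{u(z^*)}$.
Then $z^*$ also minimizes the $\mu$-strongly convex function $\ip{\nabla\Psi(u(z^*)),u(\cdot)}+Q$ over $Z$.
By \eqref{eq:pyth}, every $z'\in Z$ and every $\nu$ with mean $u(z')$ satisfy
\begin{equation}\label{eq:growth}
\KL(\nu\Vert m)+Q(z')\ge\Phi(z^*)+\KL(\nu\Vert\nu^*)+\tfrac\mu2\norm{z'-z^*}^2.
\end{equation}
Taking $z'=z$ and $\nu=\pi_{u(z)}$ gives
\begin{equation}\label{eq:near}
\KL(\pi_{u(z)}\Vert\nu^*)\le1/50,\qquad\norm{z-z^*}\le1/(5\sqrt\mu).
\end{equation}
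By Fact~\ref{fa:lc} and Pinsker's inequality, $\nu^*(p\ge v/4)\ge1/e-1/10$.
Next let $(z',\nu)$ minimize $\KL(\nu\Vert m)+\E_\nu p+Q(z')$. The minimum is the new value of $\min_Z\Phi$, so \eqref{eq:growth} gives
\begin{equation}\label{eq:gain}
\Delta\ge\KL(\nu\Vert\nu^*)+\E_\nu p+\tfrac\mu2\norm{z'-z^*}^2.
\end{equation}
By the Gibbs variational inequality,
\[
\Delta\ge-\log\E_{\nu^*}e^{-p}\ge\big(\tfrac1e-\tfrac1{10}\big)(1-e^{-v/4})\ge\tfrac16\min\{v/4,1\}.
\]

(c) By \eqref{eq:gain} and Jensen's inequality, $p(u(z'))\le\Delta$ and $\norm{z'-z^*}\le\sqrt{2\Delta/\mu}$.
The function $p\circ u$ is $2\omega G$-Lipschitz. With \eqref{eq:deep} and \eqref{eq:near}, this gives
\[
v/4\le\Delta+2\omega G\big(\sqrt{2\Delta}+1/5\big)/\sqrt\mu.
\]
By (b), $\Delta\ge1/6$, and so $\sqrt{2\Delta}+1/5\le5\Delta$.
\end{proof}

\subsection{Two intermediate steps: bounds along a stage}
We say that a \emph{fault} occurs in any of the following cases:
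\begin{itemize}
\item $|S|>100qn$, or the conclusion of Lemma~\ref{le:wall} fails;
\item a use of Lemma~\ref{le:barrier} fails;
\item a screening omits from $H$ an index $i$ with $\pi_y(E_i>\tau)>1/4$;
\item some $i\in[n]$ is drawn more than $3T$ times.
\end{itemize}
The stage is \emph{regular} until the first moment at which a fault occurs or $\sigma>\bar\sigma$.
A \emph{segment} is the sequence of draws that follows one execution of Step~3.
Within an iteration, $y$ is fixed until Step~6 and $\min_Z\Phi$ only increases.
Let $\Gc$ be the sum of these increases over all iterations so far.
Since $1/\beta\le\beta d$, we have $T=\Oc(L^3/\beta)=\Oc(\beta dL^3)$.

\begin{lemma}\label{le:regular}
As long as the stage is regular, the following hold.
\begin{itemize}
\item[(a)] $\Psi(y)=\Oc(dL^2)$ and $\Gc=\Oc(\beta dL^2)$.
\item[(b)] The hypotheses of Lemma~\ref{le:barrier} hold, and $z$ is near-optimal at every draw in Step~4.
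\item[(c)] There are $\Oc(J\beta dL^3)$ segments and heavy updates, and no safeguard is triggered.
\end{itemize}
\end{lemma}
\begin{proof}
We use induction on time. Part (a) uses (b) only at earlier moments.

(a) At the start, $\Psi(y)\le dL+1$ and $\sigma\ge-1$, by Lemma~\ref{le:barrier}(c).
In an iteration, the screening measure $\pi$ has mean $y$.
The variational formula for $\Psi$ shows that the penalties of this iteration raise $\Psi(y)$ by at most $\sum_p\E_\pi p$.
By Lemma~\ref{le:surprise}(a), the total over the stage is at most $3nTe^{-L^2/50}\le1$.
There are at most $A$ acceptances, so Lemma~\ref{le:move} gives
\[
\Psi(y)\le dL+2+A(\bar\sigma+1)/L^2,\qquad
\bar\sigma\ge\sigma\ge\Gc-2-A(\alpha\bar\sigma+1/L^2).
\]
Both claims follow from \eqref{eq:param}.

(b) By (a), $\min\Psi\le\Psi(y)<dL^3$ and $\min\Phi=\sigma+\Psi(y)\le dL^3-1$.
The safeguards and \eqref{eq:basic} give $V,Q\le e^{\Oc(L)}$ on $Y$.
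Every stored minorant is at most $\Psi(y)$ at $y$, so $0\le\hat\Phi\le e^{\Oc(dL^3)}$ on $Z$.
Since $\hat\Phi\le\Phi$ and $J=d^2L^4$, Lemma~\ref{le:smin}(a) gives
\begin{equation}\label{eq:sminup}
0\le\smin\hat\Phi\le\min\Phi+1/200.
\end{equation}
If a round reaches (iii), then
\[
\min\{\Psi(u(z)),dL^3\}+Q(z)\le\smin\hat\Phi+2/J+1/200<dL^3.
\]
Hence $\Psi(u(z))<dL^3$ and
\begin{equation}\label{eq:sminlow}
\min\Phi\le\Phi(z)\le\smin\hat\Phi+1/100\le\min\Phi+3/200.
\end{equation}
Before any draw of a segment, $\Phi(z)$ has grown by less than $1/J$, and $\min\Phi$ has not decreased. So $z$ is near-optimal.

(c) Within an iteration, $\smin\hat\Phi$ is nondecreasing.
By Lemma~\ref{le:smin}(b), it grows by at least $1/(4J)$ at each heavy update, and in each segment that reaches $\bar v\ge1/J$ without a surprise.
These events occur only after a round of the iteration has reached (iii).
By \eqref{eq:sminup} and \eqref{eq:sminlow}, their total number over all iterations is at most $4J(\Gc+T)$.
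By Lemma~\ref{le:surprise}(b), there are at most $24J\Gc$ surprises.
At most $T$ segments end in Step~6. This proves the first claim.

By Lemma~\ref{le:smin}(c) and \eqref{eq:sminup}, an iteration stores at most $4JdL^3$ minorants.
The number of rounds is therefore $\Oc(JTdL^3)$, which is below its limit.
The other safeguards can be triggered only after a fault.
\end{proof}

\begin{lemma}\label{le:certificate}
Suppose that regularity ends without a fault, because $\sigma>\bar\sigma$. Then $\min\hat\Gamma\ge\delta/2$ after Step~7.
\end{lemma}
\begin{proof}
Fix $y,V,M,\Psi$ at the first moment with $\sigma>\bar\sigma$.
Each block has been drawn at most $3T$ times, and by Lemma~\ref{le:regular}(c) there have been $\Oc(J\beta dL^3)$ heavy updates.
With Lemma~\ref{le:surprise}(a), this gives
\begin{equation}\label{eq:weights}
\beta V+M\le\big(3T\omega+\Oc(\beta dL^3/\gamma)\big)\hat\Gamma\le\Oc(\beta d/\delta)\,\hat\Gamma.
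\end{equation}
The bound also holds for every later $\hat\Gamma$ of the stage. We claim that, for any such $\hat\Gamma$,
\begin{equation}\label{eq:claim}
\hat\Gamma(w)\le\delta\quad\Longrightarrow\quad\sum_{i\in S}E_i(w)>\gamma.
\end{equation}
Suppose that $w$ violates \eqref{eq:claim}. Then $w\in Z$.
Let $Z':=w+\frac\delta{8nGR}(Z-w)$.
By \eqref{eq:basic} and convexity, $Z'\subset Z\cap W$, $\hat\Gamma\le2\delta$ on $Z'$, and $\vol Z'\ge e^{-2dL}\vol Y$.
Let $\nu$ be uniform on $Z'$, with mean $z'$.
By convexity, $\Psi(y)\ge0$, and \eqref{eq:weights},
\[
\sigma\le\beta\Psi(z')+Q(z')\le2\beta dL+\E_\nu(\beta V+M)+\beta d/2\le2\beta dL+\Oc(\beta d)\le\bar\sigma.
\]
This contradiction proves \eqref{eq:claim}.

Now suppose that $\hat\Gamma(w)<\delta/2$ for some $w$ after Step~7.
All the sets $\{\hat\Gamma\le\delta\}$ in that step contain $w+\frac\delta{16nGR}(Y-w)$, whose volume is at least $e^{-2dL}\vol Y$.
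At each centroid, the sum of the new cuts exceeds $\gamma>\delta$, by \eqref{eq:claim}.
By Fact~\ref{fa:lc}, the volume then shrinks by a factor $1-1/e$ or better.
Since these sets lie in $Y$ and $(1-1/e)^{5dL}<e^{-2dL}$, this is impossible.
\end{proof}

\subsection{The proof of Theorem~\ref{th:upper}}\label{subsec:upper}
\noindent\textbf{Faults.}
The probability that $|S|>100qn$ is at most $0.01$, and so is the failure probability in Lemma~\ref{le:wall}.
While the stage is regular, the uses of Lemma~\ref{le:barrier} fail with total probability at most $0.01$.
A screening sample detects an index with $\pi_y(E_i>\tau)>1/4$ with probability at least $1/8$. Screening faults therefore have total probability at most $nTe^{-2L}$.
Among the draws in $\{0,i\}$, both values are equally likely.
By Hoeffding's inequality, $i$ is drawn more than $3T$ times before the $T$-th zero with probability at most $e^{-T/2}$.
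Altogether, regularity ends by a fault with probability at most $1/4$.

\medskip\noindent\textbf{Rejections.}
Consider a draw in Step~4 made while the stage is regular.
For $i\in[n]\setminus H$, let $\ell_i$ be the cut that block $i$ would return at $y^+$, and let
\[
r_i:=\min\{1,\,8\ell_i(z)_+/\gamma\}.
\]
Put $r_i:=0$ for $i\in H\cup\{0\}$.
For $i\in[n]\setminus H$ we have $E_i(y^+)=\ell_i(y^+)\le(1-\alpha)E_i(y)+\alpha\ell_i(z)$.
For the other terms we use convexity, $E_0(z)\le\gamma/8$, and $\sum_{i\in H}E_i(z)\le\gamma/8$. This gives
\[
\Gamma(y^+)\le(1-\alpha)\Gamma(y)+\alpha\Big(\frac\gamma4+\sum_{i\in[n]\setminus H}\ell_i(z)_+\Big).
\]
So the draw $i=0$ can lead to a rejection only if $\sum_ir_i\ge1$.
All $n+1$ values are equally likely.
Given the past, the probability of a rejection at this draw is therefore at most the expected score $r_i$ of the drawn index.
Summing over draws, the expected number of rejections at regular draws is at most the expected total score.

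We bound the total score along every run.
The last regular draw contributes at most $1$.
Calls that are not surprises have $\sum v\le2/J$ in each segment. By Lemma~\ref{le:regular}(c), they contribute
\[
\Oc\big(\beta dL^3/(\omega\gamma)\big)=\Oc(L^2/\beta).
\]
By Lemma~\ref{le:surprise}(b) and (c), a surprise has score
\[
\min\Big\{1,\frac{8v}{\omega\gamma}\Big\}\le320\,\Delta\Big(\frac1{\omega\gamma}+\min\Big\{1,\frac G{\gamma\sqrt\mu}\Big\}\Big).
\]
Since $\sum\Delta\le\Gc=\Oc(\beta dL^2)$ and $\gamma>\eps$, the surprises contribute
\[
\Oc\Big(L/\beta+L^2\min\big\{\beta d,\ \sqrt{\beta d}\,GR/\eps\big\}\Big).
\]
By \eqref{eq:param}, either $\beta=d^{-1/2}$ or $\beta^{3/2}\sqrt d\,GR/\eps\le1$.
In both cases the last minimum is at most $1/\beta$.
The total score is thus $\Oc(L^2/\beta)=\Oc(A/L)$.
By Markov's inequality, the probability of at least $A$ rejections at regular draws is at most $1/4$.

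\medskip\noindent\textbf{Conclusion.}
With probability at least $1/2$, one of two things happens.
Either Lemma~\ref{le:certificate} applies, and Lemma~\ref{le:master} lowers $\bar F$ by at least $\delta/2$.
Or the stage has $A$ acceptances, and by \eqref{eq:basic} its last iterate satisfies
\[
\Gamma(y)\le\tfrac38\gamma+8nGR\,e^{-\alpha A}\le\gamma/2.
\]
In both cases the gap is multiplied by at most $1-1/(2L^4)$.
The gap never increases and starts at no more than $2nGR\le e^L\eps$, so the expected number of stages is $\Oc(L^5)$.
Multiplying by \eqref{eq:cost} gives the stated cost.
At termination, $F(x)-D(\bar y)\le\Gamma(\bar y)\le\eps$. \qed

\subsection{The proof of Theorem~\ref{th:lower}}\label{subsec:lower}
The notation in this subsection is local.
By scaling, we may take $G=R=1$.
We construct convex $1$-Lipschitz functions $\phi_i$ on $\R^d$ and put $f_i:=\phi_i^*$.
For $t>0$, a call $(i,u,t)$ returns the unique $x$ with $x\in\partial\phi_i(u-tx)$, and the value $\ip{x,u-tx}-\phi_i(u-tx)$.
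The answer for $t=0$ is the limit as $t\downarrow0$.

\medskip\noindent\textbf{The instances.}
Set
\[
m:=\Big\lfloor\frac d{1024\lambda N^2}\Big\rfloor\ge1,\quad a:=\frac1{\sqrt{Nm}},\quad\eta:=4\sqrt{\lambda/d},\quad r:=\eta aNm,\quad b:=2\eta r.
\]
Then $\eta^2N^2m\le1/64$, so $\eta\le a/8$ and $(N+1)b\le a/8$.
Choose a uniformly random orthonormal family $v_{c,j}$, where $c\in[m]$ indexes a \emph{chain} and $j\in[N]$. Define
\[
\Wc:=\Big\{\sum s_{c,j}v_{c,j}+\zeta:\ 0\le s_{c,j}\le a,\ \norm\zeta+\eta\sum s_{c,j}\le r\Big\}.
\]
This compact convex set contains the unit vector $y^*:=a\sum v_{c,j}$. Its support function is
\begin{equation}\label{eq:support}
h_\Wc(x)=r\norm x+a\sum_{c,j}\big(\ip{v_{c,j},x}-\eta\norm x\big)_+.
\end{equation}
Write $y_{c,j}:=\ip{v_{c,j},y}$ for $j\in[N]$, and put $y_{c,0}:=a$ and $y_{c,N+1}:=0$. The \emph{links} are
\[
\ell_{c,j}(y):=\tfrac12(y_{c,j-1}-y_{c,j}-b),\qquad j\in[N+1].
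\]
The \emph{dual instance} uses the links with $j\le N$. The \emph{primal instance} uses all links.
Assign the links to distinct blocks uniformly at random; they occupy at most $n/2$ blocks.
A block with link $\ell$ has $\phi_i:=\max\{\dist(\cdot,\Wc),\ell\}$.
All other blocks have $\phi_i:=\dist(\cdot,\Wc)$.

\medskip\noindent\textbf{An ideal oracle.}
Initially no vector is revealed.
A link $(c,j)$ is \emph{eligible} if $j=1$ or $v_{c,j-1}$ is revealed.
When the block of an eligible link with $j\le N$ is called, the ideal oracle first reveals $v_{c,j}$.
Let $\mathcal U$ be the span of the revealed vectors.
Let $\Wc_0\subset\Wc$ be defined like $\Wc$, but with $s_{c,j}=0$ for all unrevealed vectors.
The ideal oracle answers with $\Wc_0$ in place of $\Wc$, and it ignores links that are not eligible.

Call a vector $u$ \emph{typical} if $|\ip{v,u}|\le\eta\dist(u,\mathcal U)$ for every unrevealed $v$.
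Given the assignment, the method's coins, and the revealed vectors of an ideal run, each unrevealed vector is uniform on the unit sphere of $\mathcal U^\perp$.
This space has dimension at least $d/2$.
For a query or an output vector, each of these inequalities therefore fails with probability at most $2e^{-\eta^2d/4}=2(10nd)^{-4}$.
There are at most $3nd^2$ inequalities in all.
With probability at least $0.99$, every query is typical when it is answered, and the outputs $y,x_1,\dots,x_n$ are typical at the end.

\medskip\noindent\textbf{The two oracles agree on typical queries.}
Let $u$ be typical and let $\mathcal V:=\mathcal U+\R u$.
Every vector of $\mathcal V$ is typical, so $h_\Wc=h_{\Wc_0}$ on $\mathcal V$ by \eqref{eq:support}.
The reflection in $\mathcal V$ preserves $\Wc_0$. Hence, for $w\in\mathcal V$, the maximum in
\[
\dist(w,\Wc_0)=\max_{\norm x\le1}\{\ip{x,w}-h_{\Wc_0}(x)\}
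\]
is attained in $\mathcal V$.
It follows that $\dist(w,\Wc)=\dist(w,\Wc_0)$.
It also follows that each subgradient of $\dist(\cdot,\Wc_0)$ at $w$ that lies in $\mathcal V$ is a subgradient of $\dist(\cdot,\Wc)$ at $w$.

A point $p\in\Wc_0\cap\mathcal V$ has $\dist(p,\mathcal U)\le r$, so $|\ip{v,p}|\le\eta r$ for every unrevealed $v$.
An ineligible link involves only unrevealed vectors. Therefore
\begin{equation}\label{eq:hidden}
\ell\le0\ \text{ on }\Wc_0\cap\mathcal V\quad\text{for every ineligible link }\ell.
\end{equation}
The nearest point of $\Wc_0$ to $w\in\mathcal V$ lies in $\mathcal V$.
Since links are $1$-Lipschitz, an ineligible link satisfies $\ell\le\dist(\cdot,\Wc)$ on $\mathcal V$.

For $t>0$, the ideal answer $x$ lies in $\mathcal V$, by uniqueness and reflection symmetry. So does $w:=u-tx$.
The vector $x$ is a convex combination of subgradients of the active pieces at $w$, and the gradient of a called eligible link lies in $\mathcal U$.
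The preceding facts show that $x\in\partial\phi_i(w)$, and that the ideal and true function values at $w$ agree.
Thus the two answers coincide. The case $t=0$ follows by a limit.

\medskip\noindent\textbf{Most chains remain unfinished.}
Fix a link with $j\le N$. Condition on the vectors, the coins, and the positions of all other links.
Its position is then uniform over at least $n/2$ blocks.
The ideal run does not depend on this position until the link is called while eligible.
So the probability that it is found within $n/64$ calls of becoming eligible is at most $1/32$.

A chain is \emph{finished} if $v_{c,N}$ is revealed.
To finish within $nN/128$ calls, at least $N/2$ of its links must be found this quickly.
By Markov's inequality, this has probability at most $1/16$.
Hence, with probability at least $3/4$, at most $m/4$ chains are finished.
With probability at least $2/3$, this event and typicality both hold, and the true run equals the ideal run. We assume this below.

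\medskip\noindent\textbf{The errors.}
In the dual instance, $\phi_i\ge0$ and $\phi_i(y^*)=0$, so $D^\star=0$.
We may assume $\norm y\le1$, since otherwise $D(y)=-\infty$.
An unfinished chain has $y_{c,N}\le\eta$, and its links sum to $(a-y_{c,N}-Nb)/2\ge3a/8$.
Thus $D^\star-D(y)\ge(3m/4)(3a/8)\ge ma/4$.

In the primal instance, the links of each chain sum to $(a-(N+1)b)/2\ge7a/16$ at every point. So $F^\star=D^\star\le-7ma/16$.
Let block $i$ carry the last link of an unfinished chain, and take $\mathcal V=\mathcal U+\R x_i$.
Some $p\in\Wc_0\cap\mathcal V$ has $\ip{x_i,p}=h_{\Wc_0}(x_i)=h_\Wc(x_i)$, and $\phi_i(p)=0$ by \eqref{eq:hidden}. Hence
\[
f_i(x_i)\ge h_\Wc(x_i)\ge\ip{x_i,y^*}.
\]
Every other block has $f_i(x_i)\ge\ip{x_i,y^*}-\phi_i(y^*)$.
Here $\phi_i(y^*)\le a/2$ for the last link of a finished chain, and $\phi_i(y^*)=0$ otherwise.
Adding $g(Kx)\ge-\ip{\sum_ix_i,y^*}$ gives $F(x)\ge-ma/8$, so $F(x)-F^\star\ge ma/4$.

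Finally, $m\ge d/(2048\lambda N^2)$ gives $ma/4=\frac14\sqrt{m/N}\ge\sqrt{d/\lambda}/(200N^{3/2})$.
Averaging over the random construction yields a fixed instance in each case. \qed

\section{Conclusions}
We have determined, up to logarithmic factors, the block-call complexity of separable convex programs with bounded blocks and Lipschitz coupling, in the regime of Corollary~\ref{co:tight}.
There the optimal rate is $GR\sqrt d\,(n/k)^{3/2}$ until about $\sqrt d$ passes have been made, and price calls are as powerful as proximal calls.
Our bounds do not settle the case in which $n$ is only moderately larger than $d$, because the additive term $(dL)^C$ then dominates.
We also leave open whether a smooth nonseparable term can be included, and whether a method with cheap iterations can attain the same rate.

\begin{thebibliography}{99}\small
\bibitem{ACW} A.~Alacaoglu, V.~Cevher, and S.~J.~Wright. On the complexity of a practical primal-dual coordinate method. arXiv:2201.07684, 2022.
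\bibitem{ATFC} A.~Alacaoglu, Q.~Tran-Dinh, O.~Fercoq, and V.~Cevher. Smooth primal-dual coordinate descent algorithms for nonsmooth convex optimization. \emph{NeurIPS}, 2017.
\bibitem{BE} S.~Bubeck and R.~Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. arXiv:1412.1587, 2014.
\bibitem{BJLLS} S.~Bubeck, Q.~Jiang, Y.~T.~Lee, Y.~Li, and A.~Sidford. Complexity of highly parallel non-smooth convex optimization. \emph{NeurIPS}, 2019. arXiv:1906.10655.
\bibitem{BKLLS} S.~Bubeck, B.~Klartag, Y.~T.~Lee, Y.~Li, and M.~Sellke. Chasing nested convex bodies nearly optimally. \emph{SODA}, 2020.
\bibitem{CERS} A.~Chambolle, M.~J.~Ehrhardt, P.~Richt\'arik, and C.-B.~Sch\"onlieb. Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications. \emph{SIAM J. Optim.}, 28, 2018.
\bibitem{Cla} K.~L.~Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM}, 42, 1995.
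\bibitem{Cov} T.~M.~Cover. Universal portfolios. \emph{Math. Finance}, 1, 1991.
\bibitem{DW} G.~B.~Dantzig and P.~Wolfe. Decomposition principle for linear programs. \emph{Oper. Res.}, 8, 1960.
\bibitem{DJLPY} S.~Dong, H.~Jiang, Y.~T.~Lee, S.~Padmanabhan, and G.~Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811, 2022.
\bibitem{DPOSB} B.~Dubois-Taine, L.~Pfeiffer, N.~Oudjane, A.~Seguret, and F.~Bach. Two-stage stochastic algorithm for solving large-scale (non)-convex separable optimization problems under affine constraints. arXiv:2602.06637, 2026.
\bibitem{DFK} M.~Dyer, A.~Frieze, and R.~Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. \emph{J. ACM}, 38, 1991.
\bibitem{HL} J.-B.~Hiriart-Urruty and C.~Lemar\'echal. \emph{Convex Analysis and Minimization Algorithms II}. Springer, 1993.
\bibitem{LV06} L.~Lov\'asz and S.~Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. \emph{FOCS}, 2006.
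\bibitem{LV07} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30, 2007.
\bibitem{Nem} A.~Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{J. Complexity}, 10, 1994.
\bibitem{NY} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Nes} Yu.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{SWD} C.~Song, S.~J.~Wright, and J.~Diakonikolas. Variance reduction via primal-dual accelerated dual averaging for nonsmooth convex finite-sums. \emph{ICML}, 2021.
\bibitem{TL} Q.~Tran-Dinh and D.~Liu. A new randomized primal-dual algorithm for convex optimization with optimal last iterate rates. arXiv:2003.01322, 2020.
\bibitem{WS} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016. arXiv:1605.08003.
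\end{thebibliography}
\end{document}
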